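# Moreau-Yosida regularization in distributed elliptic control with state constraints: a $\gamma^{1/3}h^2|\log h|$ error estimate and parameter selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Moreau-Yosida regularization of a state constrained elliptic Neumann problem on a smooth domain in two or three dimensions is discretized by linear finite elements on quasi-uniform meshes. For controls acting on the whole domain and a constant state bound, the discretization error of the control is shown to be at most $C|\log h|\min\{\gamma^{1/3}h^2,h\}$. Here $\gamma$ is the regularization parameter, and nothing is assumed about the active set. A planar example shows that the estimate is sharp up to logarithms. If the constraint is active along a smooth interior hypersurface and is nondegenerate there, the coupling $\gamma\approx h^{-12/5}$ gives an overall error of order $h^{6/5}$, up to logarithms. In the example, every $\gamma\ge h^{-3}$ gives only first order.

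**Mathematics Subject Classification:** 49M25, 49K20, 65N15, 65N30

**Keywords:** State constraints, Moreau-Yosida regularization, finite elements, error estimates, parameter choice.

## 1 Introduction

This paper studies how the finite element error of a Moreau-Yosida regularized control problem depends on the regularization parameter $\gamma$. Path-following methods [11] need a rule for stopping the growth of $\gamma$ on a given mesh. The usual rule balances the regularization error against a discretization error bound that is uniform in $\gamma$. For distributed controls we determine the worst-case growth of the discretization error, up to logarithms. It is slow enough that a well chosen finite $\gamma$ can give a higher order of convergence than the limit $\gamma\to\infty$.

We work with the model problem of Hintermüller and Hinze [10]. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain, and let
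$$a(v,\varphi)=\int_\Omega\sum_{i,j}a_{ij}v_{x_i}\varphi_{x_j}+\sum_i a_iv_{x_i}\varphi+a_0v\varphi$$
have smooth coefficients and be coercive on $H^1(\Omega)$. We write $A$ for the associated differential operator, $\partial_A$ for its conormal derivative, and $\mathcal Gf$ for the solution of $Ay=f$, $\partial_Ay=0$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Given a Hilbert space $U$ and a bounded linear operator $B:U\to L^2(\Omega)$, consider
$$\min_{v\in U}\ J(v)=\tfrac12\|\mathcal GBv-y_0\|^2+\tfrac\alpha2\|v\|_U^2\quad\text{subject to}\quad \mathcal GBv\le b. \tag{1.1}$$
Throughout, $\alpha>0$, $y_0\in L^2(\Omega)$, $b\in H^3(\Omega)$, $\partial_Ab\ge0$ on $\partial\Omega$, and a feasible control exists. The solution is $u$, with state $y$. Our main results concern distributed control:
$$U=L^2(\Omega),\qquad B=\mathrm{id}. \tag{D}$$
In this case strictly feasible controls exist, since every constant is a state.

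For $\gamma\ge1$ and a fixed shift $0\le\bar\lambda\in L^2(\Omega)$, the regularized problem is
$$\min_{v\in U}\ J(v)+\frac1{2\gamma}\big\|(\bar\lambda+\gamma(\mathcal GBv-b))^+\big\|^2, \tag{1.2}$$
with solution $u^\gamma$ and state $y^\gamma$. Let $R_h$ be the Ritz projection onto linear finite elements. Replacing $\mathcal G$ by $\mathcal G_h=R_h\mathcal G$ and $b$ by $R_hb$ in (1.2) gives the variational discretization, with solution $u_h^\gamma$ and state $y_h^\gamma$. For constant $b$ we have $R_hb=b$. For $b\equiv0$ this is the scheme analysed in [10].

Theorems 3.3 and 3.5 of [10] state, the second under a Slater condition, that
$$\|u^\gamma-u_h^\gamma\|_U\le C\gamma h^2\qquad\text{and}\qquad\|u^\gamma-u_h^\gamma\|_U\le Ch^{1-d/4}. \tag{1.3}$$
Later work has improved the second bound and the regularization error. Building on [6], Casas, Mateos and Vexler [5] obtained the order $h|\log h|$ for an unregularized distributed control problem in two and three dimensions; see [3] for related methods. Deckelnick, Hinze and Jordan [7] proved a bound $h|\log h|$, uniform in $\gamma$, for a plate design problem with control bounds. Hintermüller, Schiela and Wollner [12] estimated the regularization error in terms of the Hölder regularity of the states. The linear factor $\gamma$ of the first bound reappears in the extension [1] to fractional operators.

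Put
$$L=|\log h|,\qquad \Phi(\gamma,h)=\min\{\gamma^{1/3}h^2,\,h\}.$$
The paper proceeds as follows. Section 2 contains bounds for (1.2), in particular for the Hessian of $y^\gamma-b$ near the active set. In Section 3 we prove our main result, Theorem 3.4: under (D),
$$\|u^\gamma-u_h^\gamma\|\le CL\,\Phi(\gamma,h)\qquad\text{for all }\gamma\ge1. \tag{1.4}$$
For general $B$ we obtain the more elementary bound $C\gamma^{1/2}h^2$. Section 4 treats the overall error. Under (D) and the contact condition (S) of Section 2, a suitable $\gamma$ gives
$$\|u-u_h^\gamma\|\le Ch^{6/5}L^{3/5}.$$
We also give a rule that finds such a parameter, at the cost of a further logarithmic factor, without knowledge of the active set. Finally, a planar example shows that (1.4) and the order $6/5$ are sharp up to logarithms.

For $\gamma\ge h^{-3}$, estimate (1.4) has the order found in [5, 7] for related problems. The main new points are the range $\gamma<h^{-3}$, the lower bound, and the resulting convergence beyond first order. The exponent $1/3$ is what makes the last point possible: a bound $\gamma^{1/2}h^2$, balanced against a regularization error $\gamma^{-1/2}$, still gives only $O(h)$.

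Constants $c,C>0$ may depend on the data and on the regularity of the mesh family, but not on $\gamma$ or $h$.

## 2 Analysis of the regularized problem (1.2)

Set $w^\gamma=y^\gamma-b$ and $\lambda^\gamma=(\bar\lambda+\gamma w^\gamma)^+$. The adjoint state $p^\gamma\in H^2(\Omega)$ satisfies
$$a(v,p^\gamma)=(y^\gamma-y_0+\lambda^\gamma,v)\quad\forall v\in H^1(\Omega),\qquad \alpha u^\gamma+B^*p^\gamma=0. \tag{2.1}$$
Comparison with a feasible control and elliptic regularity give
$$\|u^\gamma\|_U+\|y^\gamma\|_{H^2}\le C,\qquad\|\lambda^\gamma\|\le C\gamma^{1/2},\qquad\|p^\gamma\|_{H^2}\le C(1+\|\lambda^\gamma\|). \tag{2.2}$$

The next lemma uses the classical device of testing a penalized equation with $Aw$, cf. [4]. Related regularity results for the limit problem are in [5, 8].

**Lemma 2.1.** *Under (D),*
$$\|w^\gamma\|_{H^3}+\|p^\gamma\|_{H^1}+\|\lambda^\gamma\|_{(H^1)'}+\gamma^{1/2}\|(w^\gamma)^+\|_{H^1}+\gamma^{-1/4}\|\lambda^\gamma\|\le C .$$

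*Proof.* We omit the superscript $\gamma$. Write $\lambda=\gamma w^++m$, so that $0\le m\le\bar\lambda$. Testing (2.1) with $Aw=u-Ab\in H^1(\Omega)$ and using $p=-\alpha u$ gives
$$\alpha a(u,u)+\gamma(w^+,Aw)=\alpha a(Ab,u)-(y-y_0+m,Aw)\le C\|u\|_{H^1}+C .$$
By Green's formula,
$$(w^+,Aw)=a(w^+,w^+)+\int_{\partial\Omega}w^+\partial_Ab\ge c\|w^+\|_{H^1}^2.$$
Hence $\|u\|_{H^1}+\gamma^{1/2}\|w^+\|_{H^1}\le C$. Elliptic regularity bounds $\|w\|_{H^3}$, and (2.1) bounds $\|\lambda\|_{(H^1)'}$. Finally,
$$\gamma\|w^+\|^2\le(\lambda,w^+)\le C\|w^+\|_{H^1}\le C\gamma^{-1/2},$$
so $\|\lambda\|\le C\gamma^{1/4}$. □

A bound for the regularization error follows at once. Subtracting the systems (2.1) for $\gamma$ and $2\gamma$, and using $w^\gamma\le\lambda^\gamma/\gamma$ and $-\lambda^\gamma w^\gamma\le\bar\lambda^2/(4\gamma)$, we get
$$\alpha\|u^\gamma-u^{2\gamma}\|^2\le(\lambda^\gamma-\lambda^{2\gamma},w^{2\gamma}-w^\gamma)\le C\gamma^{-1/2}.$$
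Since $u^\gamma\to u$ (see [11]), dyadic summation yields, under (D),
$$\|u-u^\gamma\|\le C\gamma^{-1/4}. \tag{2.3}$$

The following inequality is the source of the exponent $1/3$. It says that the nearly active set is thin wherever the Hessian is large. We use the Frobenius norm for $D^2w$.

**Lemma 2.2.** *For $w\in H^3(\Omega)$ and $0<\ell\le1$,*
$$\int_{\{-w\le2\ell^2|D^2w|\}}|D^2w|^2\le C\big(\ell\|w\|_{H^3}^2+\ell^{-2}\|\nabla w^+\|^2\big).$$

*Proof.* Put $g=|D^2w|$, $S=\{-w\le2\ell^2g\}$ and $\Omega_\ell=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\ell\}$. The trace inequality on parallel surfaces gives $\int_{\Omega\setminus\Omega_\ell}g^2\le C\ell\|w\|_{H^3}^2$.

In $\Omega_\ell$ we argue as for Glaeser's inequality [9]. For each of the $2d$ signed coordinate vectors $\theta$, Taylor's formula reads
$$w(x+\ell\theta)-w(x)=\ell\,\partial_\theta w(x)+\tfrac12\ell^2\partial_\theta^2w(x)+r_\theta(x),\qquad\|r_\theta\|_{L^2(\Omega_\ell)}\le C\ell^3\|w\|_{H^3}.$$
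On $S$ the left-hand side is at most $w^+(x+\ell\theta)-w^+(x)+2\ell^2g(x)$. Therefore
$$|w_{x_i}|\le\tfrac52\ell g+\ell r\quad\text{on }S\cap\Omega_\ell,\quad i=1,\dots,d,$$
where
$$r=\ell^{-2}\sum_\theta\big(|r_\theta|+|w^+(\cdot+\ell\theta)-w^+|\big),\qquad\|r\|_{L^2(\Omega_\ell)}\le C\big(\ell\|w\|_{H^3}+\ell^{-1}\|\nabla w^+\|\big).$$
This settles the part of $S\cap\Omega_\ell$ where $g\le r$. At any other point choose $i,j$ with $|w_{x_ix_j}|\ge g/d$. Then $|w_{x_i}|\le4d\ell|w_{x_ix_j}|$. Lemma A.1 with $f=w_{x_i}$ and $t=4d\ell$, summed over $i$ and $j$, bounds the remaining integral by $C\ell\|w\|_{H^3}^2$. □

We close this section with a situation in which (2.3) improves. Under (D), problem (1.1) has a multiplier $\lambda$, which is a nonnegative measure on $\{y=b\}$. With $p=-\alpha u$ it satisfies $(p,Av)=(y-y_0,v)+\langle\lambda,v\rangle$ for all $v\in H^2(\Omega)$ with $\partial_Av=0$; see [10, (1.5)–(1.7)]. For such $v$, subtracting (2.1) gives
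$$\langle\lambda^\gamma-\lambda,v\rangle=\alpha(u-u^\gamma,Av)+(y-y^\gamma,v). \tag{2.4}$$

**Condition (S).** The active set $\Sigma=\{y=b\}$ is a smooth closed hypersurface contained in $\Omega$, and $\lambda=\rho\,dS$. In normal coordinates $(\sigma,n)$, where $\sigma\in\Sigma$ and $n$ is the signed distance,
$$y-b=-\kappa(\sigma)n^2+c_\pm(\sigma)|n|^3+O(n^4)\qquad\text{for }\pm n>0 .$$
The functions $\rho,\kappa,c_\pm$ are smooth, and $\rho,\kappa>0$.

**Proposition 2.3.** *Under (D) and (S), $\ c\gamma^{-1/2}\le\|u-u^\gamma\|\le C\gamma^{-1/2}$.*

*Proof.* Put $\ell=\gamma^{-1/3}$, $w=y-b$ and $e=\|u-u^\gamma\|$. For the upper bound we may assume that $\ell$ is small. Define on $\Sigma$
$$\phi=\phi_0+\ell\phi_1,\qquad\tfrac43\phi_0^{3/2}\kappa^{-1/2}=\rho,\qquad\phi_1=-\tfrac18(c_++c_-)(\phi_0/\kappa)^{3/2}.$$
Extend $\phi$ constantly along normals and cut it off smoothly away from $\Sigma$. The function $\tilde\lambda=\gamma(w+\ell^2\phi)^+$ is bounded by $C/\ell$ and supported in $\{|n|\le C\ell\}$. With $n=\ell t$,
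$$\tilde\lambda\,dn=\big(\phi-\kappa t^2+\ell c_\pm|t|^3+O(\ell^2)\big)^+dt .$$
The volume factor is $\mathcal J=1+j(\sigma)n+O(n^2)$, and the leading profile is even in $t$. Hence
$$\int\tilde\lambda\mathcal J\,dn=\tfrac43\phi^{3/2}\kappa^{-1/2}+\ell\,\frac{(c_++c_-)\phi^2}{4\kappa^2}+O(\ell^2)=\rho+O(\ell^2),\qquad\int n\tilde\lambda\mathcal J\,dn=O(\ell^2).$$
For $|n|\le C\ell$ we have $|v(\sigma,n)-v(\sigma,0)-n\partial_nv(\sigma,0)|\le C\ell^{3/2}\|\partial_n^2v(\sigma,\cdot)\|_{L^2}$. Together with the trace theorem this gives
$$|\langle\tilde\lambda-\lambda,v\rangle|\le C\ell^{3/2}\|v\|_{H^2}. \tag{2.5}$$

Taking $v=w-w^\gamma$ in (2.4), we find
$$\alpha e^2\le\langle\tilde\lambda-\lambda,w-w^\gamma\rangle+(\lambda^\gamma-\tilde\lambda,w+\ell^2\phi-w^\gamma)-\ell^2(\lambda^\gamma-\tilde\lambda,\phi).$$
The first term is at most $C\ell^{3/2}e$. By monotonicity of the positive part, the second is at most $(\|\bar\lambda\|^2-\|\lambda^\gamma-\tilde\lambda\|^2)/(2\gamma)$. By (2.4) and (2.5), the third is at most $C\ell^2(e+\ell^{3/2})$. Thus $e\le C\ell^{3/2}$ and $\|\lambda^\gamma-\tilde\lambda\|\le C$. In particular $\|\lambda^\gamma\|\le C\ell^{-1/2}$ for all $\gamma\ge1$.

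For the lower bound take $v=\chi(n/(\varepsilon\ell))$ in (2.4), where $\chi\in C_c^\infty(-1,1)$ and $\chi(0)=1$. Then
$$\int_\Sigma\rho\,dS-C\varepsilon^{1/2}\le\langle\lambda-\lambda^\gamma,v\rangle\le Ce\,(\varepsilon\ell)^{-3/2}.$$
A small fixed $\varepsilon$ gives $e\ge c\ell^{3/2}$. □

## 3 Finite element error analysis for (1.2)

Let $\mathcal T_h$ be a quasi-uniform simplicial mesh of size $h\le h_0$ covering $\bar\Omega$, with $h_0$ sufficiently small. The elements are the sets $T\cap\Omega$, which are curved along $\partial\Omega$. Each is assumed to contain a ball of radius $ch$. Let $X_h$ be the space of continuous piecewise affine functions and $I_h$ the nodal interpolation. Functions are extended beyond $\Omega$ before interpolation.

The projections $R_h$ and $R_h^*$ onto $X_h$ are defined by $a(v-R_hv,\varphi)=0=a(\varphi,v-R_h^*v)$ for all $\varphi\in X_h$. Both are stable in $H^1$ and obey the usual estimates. In particular, their $L^2$ errors are at most $Ch^k\|v\|_{H^k}$ for $k=1,2$. We also use the maximum norm estimate for the Neumann problem [14]:
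$$\|v-R_hv\|_{L^\infty}\le Ch^2L\|v\|_{W^{2,\infty}}. \tag{3.1}$$
Define $A_h:X_h\to X_h$ by $(A_hz,\varphi)=a(z,\varphi)$. Coercivity and the inverse estimate give
$$\|z\|_{H^1}\le C\|A_hz\|,\qquad\|A_hz\|\le Ch^{-1}\|z\|_{H^1}. \tag{3.2}$$

### 3.1 Estimate for $R_hw-w$

The Ritz error at a point depends on $D^2w$ throughout $\Omega$. We show that its nonlocal part can be produced by a small change of the control.

**Lemma 3.1.** *Let $0<\ell\le1$, and let $f_h\in X_h$ satisfy $|a(f_h,\varphi)|\le K(\|\varphi\|_{H^1}+\ell^{-1}\|\varphi\|)$ for all $\varphi\in X_h$. Then there is $z_h\in X_h$ with $\|f_h-z_h\|\le CK\ell$ and $\|A_hz_h\|\le CK/\ell$.*

*Proof.* Let $v_h\in X_h$ solve $a(v_h,\varphi)+\ell^{-2}(v_h,\varphi)=a(f_h,\varphi)$ for all $\varphi\in X_h$. Testing with $v_h$ gives $\|v_h\|\le CK\ell$. The function $z_h=f_h-v_h$ satisfies $A_hz_h=\ell^{-2}v_h$. □

The next proof borrows the two-scale ansatz of homogenization theory [2]. The Ritz errors of the quadratic monomials serve as correctors, and no periodicity of the mesh is needed.

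**Lemma 3.2.** *Let $w\in H^3(\Omega)$ and $h\le\ell\le1$. There are $z_h,g_h\in X_h$ such that*
$$|R_hw-w-z_h|\le C_0h^2L\,g_h\quad\text{in }\Omega,$$
$$\|A_hz_h\|\le Ch^2L\,\ell^{-1}\|w\|_{H^3},\qquad\big\|g_h-|D^2w|\big\|\le C\ell\|w\|_{H^3}.$$
*The constants are independent of $w$ and $\ell$.*

*Proof.* We may assume $\|w\|_{H^3}=1$. Extend $w$ to $H^3(\mathbb R^d)$ and let $W$ be its mollification at scale $\ell$. Write $[f]^2=\sum_Th^d\sup_T|f|^2$. Then $\|f\|\le C[f]$, and the reverse inequality holds for piecewise affine $f$. For $k=3,4$ and $x_T\in T$,
$$\sup_T|D^kW|^2\le C\ell^{6-2k-d}\|D^3w\|^2_{L^2(B(x_T,2\ell))}.$$
Each point lies in at most $C(\ell/h)^d$ of these balls. Consequently
$$\|w-W\|_{H^2(\mathbb R^d)}\le C\ell,\qquad[D^3W]\le C,\qquad[D^4W]\le C/\ell. \tag{3.3}$$
Define
$$q_{ij}=\tfrac12x_ix_j,\qquad\eta_{ij}=R_hq_{ij}-q_{ij},\qquad M_{ij}=W_{x_ix_j},\qquad\zeta=\sum_{i,j}M_{ij}\eta_{ij}.$$
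By (3.1) and inverse estimates for quadratic polynomials,
$$|\eta_{ij}|+h|\nabla\eta_{ij}|\le Ch^2L\quad\text{on every simplex}. \tag{3.4}$$

*Step 1: $W+\zeta$ is almost in $X_h$.* Let $P_T$ be the second order Taylor polynomial of $W$ at $x_T$. The function $P_T+\sum M_{ij}(x_T)\eta_{ij}$ is affine on $T$. It differs from $W+\zeta$ by
$$F=W-P_T+\sum_{i,j}\big(M_{ij}-M_{ij}(x_T)\big)\eta_{ij},\qquad |F|+h|\nabla F|\le Ch^3L\sup_T|D^3W|.$$
Thus $\varepsilon_h=W+\zeta-I_h(W+\zeta)$, which equals $F-I_hF$ on $T$, satisfies
$$[\varepsilon_h]\le Ch^3L,\qquad\|\varepsilon_h\|_{H^1}\le Ch^2L. \tag{3.5}$$

*Step 2: the residual of $\zeta$.* Let $\varphi\in X_h$, and let $M\eta$ be one summand of $\zeta$. The product rule gives
$$a(M\eta,\varphi)-a(\eta,M\varphi)=\int_\Omega\sum_{k,l}a_{kl}\big(\eta M_{x_k}\varphi_{x_l}-\eta_{x_k}M_{x_l}\varphi\big)+\sum_ka_k\eta M_{x_k}\varphi .$$
We integrate by parts in the terms containing $\eta_{x_k}$. The boundary integrals are at most $C\|\eta\|_{L^\infty}\|\varphi\nabla M\|_{W^{1,1}(\Omega)}$ by the trace theorem. Hence the whole expression is bounded by
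$$C\|\eta\|_{L^\infty}\big(\|\nabla M\|\,\|\varphi\|_{H^1}+\|D^2M\|\,\|\varphi\|\big).$$
Moreover, by Galerkin orthogonality,
$$|a(\eta,M\varphi)|=|a(\eta,M\varphi-I_h(M\varphi))|\le Ch\|\eta\|_{W^{1,\infty}}\big([\nabla M][\nabla\varphi]+[D^2M][\varphi]\big).$$
With (3.3) and (3.4) we conclude
$$|a(\zeta,\varphi)|\le Ch^2L\big(\|\varphi\|_{H^1}+\ell^{-1}\|\varphi\|\big). \tag{3.6}$$

*Step 3: the decomposition.* The function $f_h=R_hW-I_h(W+\zeta)$ satisfies $a(f_h,\varphi)=a(\varepsilon_h-\zeta,\varphi)$. By (3.5) and (3.6), Lemma 3.1 applies with $K=Ch^2L$ and provides $z_h$. With $f=w-W$ we have
$$R_hw-w-z_h=\zeta+r,\qquad r=(f_h-z_h)-\varepsilon_h+(R_hf-f).$$
Since $d\le3$, the Bramble-Hilbert lemma gives $[f-I_hf]\le Ch^2\ell$. Also $[R_hf-I_hf]\le C\|R_hf-I_hf\|\le Ch^2\ell$. Altogether $[r]\le Ch^2L\ell$.

At each node let $g_h$ be the supremum of $|D^2W|+|r|/(h^2L)$ over the adjacent simplices. Then $g_h$ dominates this function everywhere, and (3.4) gives the pointwise bound. Finally,
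$$\big\|g_h-|D^2W|\big\|\le Ch[D^3W]+C[r]/(h^2L)\le C\ell,$$
and (3.3) completes the proof. □

### 3.2 Estimate for $\|u^\gamma-u_h^\gamma\|_U$

In the proofs of this subsection we omit the superscript $\gamma$. Put $w_h=y_h-R_hb$ and $\lambda_h=(\bar\lambda+\gamma w_h)^+$. The discrete adjoint state $p_h\in X_h$ satisfies (2.1) with all quantities replaced by their discrete counterparts and with $v\in X_h$. Let
$$e=u_h-u,\qquad\mu=\lambda-\lambda_h,\qquad\delta=\|p-R_h^*p\|+\|y-R_hy\|.$$
Then
$$a(\varphi,R_h^*p-p_h)=(y-y_h+\mu,\varphi)\quad\forall\varphi\in X_h. \tag{3.7}$$
As in the proof of [10, Theorem 3.5], we use $\alpha e=B^*(p-p_h)$ and take $\varphi=y_h-R_hy=\mathcal G_hBe$ in (3.7). This gives
$$\alpha\|e\|_U^2=(p-R_h^*p,Be)+(y-y_h,y_h-R_hy)+(\mu,y_h-R_hy).$$
The middle term is at most $\frac14\|y-R_hy\|^2$, and $y_h-R_hy=w_h-R_hw$. Hence
$$\tfrac\alpha2\|e\|_U^2\le C\delta^2+(\mu,w_h-R_hw). \tag{3.8}$$
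Monotonicity of the positive part yields
$$\mu\,(w_h-w)\le-\mu^2/\gamma\quad\text{a.e. in }\Omega. \tag{3.9}$$
Keeping this negative term already improves the first estimate in (1.3).

**Theorem 3.3.** *For every bounded $B$ and all $\gamma\ge1$, $\ \|u^\gamma-u_h^\gamma\|_U\le C\gamma^{1/2}h^2$.*

*Proof.* By (2.2), $\delta\le C\gamma^{1/2}h^2$. By (3.9), the last term in (3.8) is at most $\frac\gamma4\|w-R_hw\|^2\le C\gamma h^4$. □

We now come to the main result.

**Theorem 3.4.** *Assume (D). For all $\gamma\ge1$ and $h\le h_0$,*
$$\|u^\gamma-u_h^\gamma\|+\|y^\gamma-y_h^\gamma\|\le C|\log h|\,\min\{\gamma^{1/3}h^2,\,h\}.$$
*The same bound, increased by $Ch$, holds for $\|y^\gamma-y_h^\gamma\|_{H^1}$.*

*Proof.* Put
$$\ell=\max\{\gamma^{-1/3},h\},\qquad E=h^2L/\ell=L\,\Phi(\gamma,h),\qquad\tau=C_0h^2L .$$
Lemma 2.1 and (2.2) give $\delta\le C\min\{\gamma^{1/4}h^2,h\}\le CE$. Under (D) we have $p-p_h=\alpha e$, and $\|y-y_h\|\le\delta+C\|e\|$. So (3.7) and (3.2) imply
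$$|(\mu,\varphi)|\le C(E+\|e\|)\,\|A_h\varphi\|\quad\forall\varphi\in X_h. \tag{3.10}$$

Apply Lemma 3.2 to $w$, which is bounded in $H^3$. With $\xi=R_hw-w-z_h$, $g=|D^2w|$ and $r=|g_h-g|$ we obtain
$$|\xi|\le\tau g_h\le\tau(g+r),\qquad\|g\|_{H^1}\le C,\qquad\|r\|\le C\ell,\qquad\|A_hz_h\|\le CE .$$
By (3.8) and (3.10),
$$\tfrac\alpha2\|e\|^2\le CE(E+\|e\|)+I,\qquad I=\int_\Omega\mu\,(w_h-w-\xi).$$
It suffices to show that $I\le CE(E+\|e\|)$. We distinguish three cases.

*Case 1: $\gamma\le h^{-3}$ and $\tau\le\ell^2$.* Here $\gamma=\ell^{-3}$. Let $S=\{w+\bar\lambda/\gamma+\tau g>0\}$. Outside $S$ we have $\lambda=0$. Since $\lambda_hw_h=\lambda_h(\lambda_h-\bar\lambda)/\gamma$, the integrand there equals
$$-\lambda_h^2/\gamma+\lambda_h(w+\bar\lambda/\gamma+\xi)\le-\lambda_h^2/\gamma+\tau r\lambda_h\le\gamma\tau^2r^2/4 .$$
On $S$ it is at most $\gamma\xi^2/4$ by (3.9). Thus
$$I\le\gamma\tau^2\Big(\|r\|^2+\int_Sg^2\Big).$$
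On $S$ we have $-w<\ell^2g+\ell^3\bar\lambda$, so either $g\le\ell\bar\lambda$ or $-w\le2\ell^2g$. Lemmas 2.2 and 2.1 give
$$\int_Sg^2\le\ell^2\|\bar\lambda\|^2+C\big(\ell+\ell^{-2}\gamma^{-1}\big)\le C\ell .$$
Therefore $I\le C\tau^2/\ell^2\le CE^2$.

*Case 2: $\gamma\le h^{-3}$ and $\tau>\ell^2$.* Now $\tau\le\tau^2/\ell^2\le CE^2$. Using (3.9) and $|\mu|\le\lambda+\lambda_h=2\lambda-\mu$, we get
$$I\le-\|\mu\|^2/\gamma+2\tau(\lambda,g)-\tau(\mu,g)+\tau\|\mu\|\,\|r\| .$$
Lemma 2.1 gives $(\lambda,g)\le C$. Lemma 3.1, applied to $R_hg$, gives $\varphi\in X_h$ with $\|g-\varphi\|\le C\ell$ and $\|A_h\varphi\|\le C/\ell$. With (3.10),
$$I\le-\|\mu\|^2/\gamma+C\tau+C\tau\ell^{-1}(E+\|e\|)+C\tau\ell\|\mu\|\le CE(E+\|e\|)+C\gamma\tau^2\ell^2 .$$
The last term equals $C\tau^2/\ell$ and is at most $CE^2$.

*Case 3: $\gamma>h^{-3}$.* Here $\ell=h$ and $\tau\le CE^2$. The inverse estimate gives
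$$\|g_h\|_{H^1}\le\|R_hg\|_{H^1}+Ch^{-1}\|g_h-R_hg\|\le C,$$
so $\|A_hg_h\|\le C/h$. By (3.9), (3.10) and Lemma 2.1,
$$I\le\tau(2\lambda-\mu,g_h)\le C\tau+C\tau h^{-1}(E+\|e\|)\le CE(E+\|e\|).$$

Hence $\|e\|\le CE$ in all cases. The estimates for the state follow from $y_h-y=\mathcal G_he+(R_hy-y)$. □

## 4 Parameter selection and sharpness

In this section (D) holds, and $u,y,p,\lambda$ again refer to problem (1.1). By the triangle inequality, Theorem 3.4 gives the following rules.

**Corollary 4.1.**

1. *Every $\gamma\ge h^{-4}$ gives $\|u-u_h^\gamma\|\le ChL$.*
2. *If $\|u-u^\gamma\|\le K\gamma^{-\beta}$ for all $\gamma\ge1$ and some $\beta>1/3$, then $\gamma=(h^2L)^{-3/(3\beta+1)}$ gives $\|u-u_h^\gamma\|\le C(h^2L)^{3\beta/(3\beta+1)}$.*
3. *Under (S), the choice $\gamma=(h^2L)^{-6/5}$ gives $\|u-u_h^\gamma\|\le Ch^{6/5}L^{3/5}$.*

Parts 1 and 3 use (2.3) and Proposition 2.3. The rate $\beta=1/2$ behind part 3 is also the one observed numerically in [10, Section 4], there with Dirichlet conditions.

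In practice $\beta$ is unknown. Since Theorem 3.4 needs no information on the active set, Lepskii's balancing principle [13] applies. Let $\gamma_j=2^j$ for $0\le j\le N$, where $\gamma_N\ge h^{-4}$, and let $\Phi_j=L^2\Phi(\gamma_j,h)$. Choose the smallest index $i$ such that
$$\|u_h^{\gamma_i}-u_h^{\gamma_j}\|\le4\Phi_j\qquad\text{for all }j\ge i .$$
This rule uses only iterates along the discrete path.

**Corollary 4.2.** *For sufficiently small $h$, $\ \|u-u_h^{\gamma_i}\|\le6hL^2$. Under the hypothesis of Corollary 4.1(2), also $\|u-u_h^{\gamma_i}\|\le C(hL)^{6\beta/(3\beta+1)}$.*

*Proof.* Let $\|u-u^\gamma\|\le K\gamma^{-\beta}$, and let $m$ be an index with $K\gamma_m^{-\beta}\le\Phi_m$. For small $h$, Theorem 3.4 gives $\|u-u_h^{\gamma_j}\|\le2\Phi_j$ for all $j\ge m$. Hence $i\le m$ and $\|u-u_h^{\gamma_i}\|\le6\Phi_m$.

For the first claim take $\beta=1/4$ and $m=N$. For the second take the first $m$ with $\gamma_m^{\beta+1/3}\ge K(hL)^{-2}$, and note that $\gamma_m\le h^{-3}$ for small $h$. □

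**Example.** Let $\Omega\subset\mathbb R^2$ be a large disc, $A=-\Delta+1$, $\alpha=1$ and $b=\bar\lambda=0$. Let $\Sigma\subset\Omega$ be a smooth simple closed curve containing the segment $\{0\}\times[-1,1]$. Orient its signed distance $n$ so that $n=x_1$ near the origin. Put $f(s)=-s^2-|s|^3$ and
$$y=f(n)+\tfrac12(\Delta n)\,n^3|n|\quad\text{near }\Sigma .$$
Extend $y$ so that it is smooth and negative off $\Sigma$ and constant near $\partial\Omega$. Set
$$u=Ay,\qquad p=-u,\qquad\lambda=12\,dS,\qquad y_0=y+A^2y+\lambda .$$
Modulo Lipschitz functions, $\Delta^2f(n)=-12\,dS-12(\Delta n)\operatorname{sgn}n$, and the second term of $y$ contributes $12(\Delta n)\operatorname{sgn}n$. So $y_0$ is Lipschitz. The optimality system holds by construction, hence $u$ solves (1.1). Condition (S) is satisfied, and $y\in W^{3,\infty}(\Omega)$.

Fix $s_0\le1/20$ so small that $y=f(x_1)$ near the closure of $Q=(-2s_0,2s_0)^2$. On $Q$ we use the grid lines
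$$x_2=jk\ \ (j\in\mathbb Z),\qquad x_1=jk\quad\text{and}\quad x_1=-2jk\ \ (j\ge1),$$
where $k$ is comparable to $h$. Every rectangle is cut along its rising diagonal. Outside $Q$ the mesh is completed in any way allowed in Section 3. Neither the data nor the meshes depend on $\gamma$.

**Theorem 4.3.** *In this example, for all sufficiently small $h$ and all $\gamma\ge1$,*
$$cL^{-2}\big(\gamma^{-1/2}+\Phi(\gamma,h)\big)\le\|u-u_h^\gamma\|\le CL\big(\gamma^{-1/2}+\Phi(\gamma,h)\big).$$

*Proof.* Write $e=\|u-u_h^\gamma\|$ and $\ell=\gamma^{-1/3}$, and omit $\gamma$ from the discrete quantities. Proposition 2.3 and Theorem 3.4 give the upper bound. They also give the lower bound if $\gamma^{-1/2}\ge C_1L\Phi$ for a large constant $C_1$.

Assume therefore $\gamma^{-1/2}<C_1L\Phi$, which implies $\ell\le h^{1/3}$. It suffices to prove $e\ge c\Phi/L$, so we may also assume $e\le h/L$. Then $\|y-y_h\|_{L^\infty}\le Ch$. The idea is that the asymmetry of the mesh displaces the centre of mass of $\lambda_h=\gamma y_h^+$ from $\Sigma$.

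*Step 1: gradient bounds.* In two dimensions,
$$\|\nabla\mathcal G_hF\|_{L^\infty}\le CL^{1/2}\|F\|. \tag{4.1}$$
Indeed, compare $\nabla\mathcal G_hF$ on each element with the mean of $\nabla\mathcal GF$. This gives the bound $Ch^{-2/q}\|\nabla\mathcal GF\|_{L^q}+C\|F\|$. Now use $\|v\|_{L^q}\le C\sqrt q\,\|v\|_{H^1}$ with $q=2L$.

On $Q$ we have $I_hy=P(x_1)$, where $P$ is the piecewise linear interpolant of $f$. Let $\varphi\in X_h$ be supported in $Q$. The mesh is invariant under vertical translation by $k$, so $\int\varphi\,dx_2$ is affine between consecutive vertical grid lines. Therefore $(\nabla(y-I_hy),\nabla\varphi)=0$. It follows that $\xi_h=y_h-I_hy$ satisfies
$$a(\xi_h,\varphi)=(F,\varphi),\qquad F=u_h-u+y-I_hy,\qquad\|F\|+\|\xi_h\|\le C(e+h^2).$$

Let $Q'=(-s_0,s_0)^2$. By the interior estimate of [15], a function $v_h\in X_h$ with $a(v_h,\varphi)=0$ for all such $\varphi$ obeys $\|v_h\|_{W^{1,\infty}(Q')}\le C\|v_h\|_{L^2(Q)}$. We apply this to $\xi_h-\mathcal G_hF$ and use (4.1) to obtain
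$$|\nabla\xi_h|\le m:=CL^{1/2}(e+h^2)\quad\text{on }Q'. \tag{4.2}$$
For small $h$ we have $m\le k/50$.

*Step 2: moments of $\lambda_h$.* Testing the discrete adjoint equation with $1$ gives $\|\lambda_h\|_{L^1}\le C$. For fixed $\psi\in C_c^\infty(\Omega)$, testing with $R_h\psi$ gives
$$(\lambda_h,R_h\psi)=(A\psi,p_h)-(y_h-y_0,R_h\psi).$$
Comparing with the continuous equation and using (3.1), we get
$$|\langle\lambda-\lambda_h,\psi\rangle|\le C(e+h^2L).$$
In $Q'$ the function $\lambda_h$ vanishes for $|x_1|\ge C\sqrt h$. Fix $0\le\omega\in C_c^\infty(-s_0,s_0)$, $\omega\not\equiv0$. Choosing $\psi=\omega(x_2)$ and $\psi=x_1\omega(x_2)$, each cut off in $x_1$, yields
$$\int_{Q'}\omega\lambda_h\ge c,\qquad\int_{Q'}x_1\omega\lambda_h\le C(e+h^2L). \tag{4.3}$$

Since $p\in H^1(\Omega)$, the derivation of (3.8) also applies with $(u,\lambda)$ in place of $(u^\gamma,\lambda^\gamma)$, and with $\delta\le Ch$. Put $v_h=y_h-R_hy=\mathcal G_h(u_h-u)$. As $R_hy\le Ch^2L$, we find
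$$(\lambda_h,y_h)\le Ch^2L+\langle\lambda,v_h\rangle .$$
By (4.1), $|\nabla v_h|\le Ch$. On $\{|n|<\ell\}$ we have $v_h\le y_h^++C(\ell^2+h^2L)$. Moreover $\|y_h^+\|_{L^1}\le C\ell^3$. Averaging $v_h$ over normal segments of length $\ell$ therefore gives
$$(\lambda_h,y_h)\le C(\ell^2+h^2L). \tag{4.4}$$

*Step 3: a horizontal line.* Fix $x_2\in(-s_0,s_0)$. For $|s|<s_0$ put $v(s)=y_h(s,x_2)$, and let $t=\xi_h(0,x_2)$ and $H=\max\{t,k^2\}$. Then $t\le Ch$ and $|v-P-t|\le m|s|$. We claim that
$$\int sv^+\ge\big(ck^2H^{-1/2}-Cm\big)\int v^+,\qquad H\int v^+\le C\int(v^+)^2+Ck^2\int v^+. \tag{4.5}$$

First let $t\le\frac54k^2$. We have $P(k/2)\le-\frac32k^2$, and $P'\ge k$ for $s<k$. By (4.2), $v\le0$ for $s\le k/2$, and (4.5) follows.

Now let $t>\frac54k^2$, so that $H=t$. Since $P\le-s^2$, both $v^+$ and $(P+t)^+$ are supported in $\{|s|\le2\sqrt t\}$ and bounded by $3t$. Further, $P(k)+t\ge t/6$, and $|P'|\le C\sqrt t$ on $[k,2\sqrt t]$. So for a small fixed $c_1$ we have
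$$P+t\ge t/12\quad\text{and}\quad v\ge t/24\qquad\text{on }Z=[k,k+c_1\sqrt t].$$
Hence $\int v^+$ is comparable to $t^{3/2}$, and $\int(v^+)^2\ge ct^{5/2}$. This proves the second part of (4.5).

For $s>0$ let $D(s)=P(s)-P(-s)$. This piecewise linear function vanishes at the even multiples of $k$. At the odd multiples it is at least $k^2$: for $s=k$ this follows from $P'\ge k$, and otherwise from $f''\le-2$ and the evenness of $f$. Thus $D(s)\ge k\operatorname{dist}(s,2k\mathbb Z)$. In particular, $\min\{D,P+t\}\ge k^2/10$ on at least half of the right half of $Z$. Consequently
$$\int s(P+t)^+\,ds=\int_{s>0}s\min\{D,(P+t)^+\}\,ds\ge ck^2t .$$
Replacing $P+t$ by $v$ changes the integral by at most $Cmt^{3/2}$. This proves the first part of (4.5).

*Step 4: conclusion.* Normalize $\omega(x_2)\big(\int\gamma v^+ds\big)\,dx_2$ to a probability measure, which is possible by (4.3). By (4.4) and (4.5), the mean of $H$ is at most $C(\ell^2+h^2L)$. Jensen's inequality for $H\mapsto H^{-1/2}$, together with (4.2), (4.3) and (4.5), gives
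$$\frac{c\,h^2}{\ell+hL^{1/2}}\le C\big(L^{1/2}e+h^2L\big).$$
Since $\ell\le h^{1/3}$, the term $h^2L$ can be absorbed on the left. Hence $e\ge cL^{-1}\min\{h^2/\ell,h\}=c\Phi/L$. □

For a coupling $\gamma=h^{-\vartheta}$, Theorem 4.3 determines the order of $\|u-u_h^\gamma\|$ in the example, up to logarithms:

| Range of $\vartheta$ | Order in $h$ |
|---|---|
| $0\le\vartheta\le12/5$ | $\vartheta/2$ |
| $12/5\le\vartheta\le3$ | $2-\vartheta/3$ |
| $\vartheta\ge3$ | $1$ |

For $\vartheta>12/5$ the regularization error is of higher order, so $\|u^\gamma-u_h^\gamma\|\ge cL^{-2}\Phi(\gamma,h)$ for small $h$. Thus the exponent $1/3$ in Theorem 3.4 cannot be lowered, and the $\gamma$-uniform order one cannot be raised.

## Conclusions

For distributed control of the Neumann problem, the discretization error of the regularized problem is bounded by $\min\{\gamma^{1/3}h^2,h\}$ times a logarithm, whatever the active set. The bound is attained up to logarithms. Under condition (S) it yields the overall order $6/5$, and the example shows that increasing $\gamma$ too far can reduce this order to one.

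We do not claim that the powers of the logarithm are optimal. For general control operators we have proved only the bound $\gamma^{1/2}h^2$. Dirichlet conditions and control constraints are not treated here.

## A An inequality for small values of a function

**Lemma A.1.** *Let $f\in H^2(\Omega)$, $t>0$, and $f'=f_{x_j}$ for some $j$. Then*
$$\int_{\{|f|\le t|f'|\}}|f'|^2\le Ct\,\|f'\|_{H^1}^2,$$
*where $C$ depends only on $\Omega$.*

*Proof.* Define $\Theta(s_1,s_2)=s_2^2\arctan(s_1/s_2)$ for $s_2\ne0$, and $\Theta(s_1,0)=0$. Then $\Theta\in C^1(\mathbb R^2)$, and
$$|\Theta|\le\tfrac\pi2s_2^2,\qquad\partial_1\Theta=\frac{s_2^3}{s_1^2+s_2^2},\qquad|\partial_2\Theta|\le4|s_2| .$$
For smooth $f$, integrating $\partial_{x_j}\Theta(f,tf')$ over $\Omega$ gives
$$\int_\Omega\frac{t^3|f'|^4}{f^2+t^2|f'|^2}\le\tfrac\pi2t^2\|f'\|^2_{L^2(\partial\Omega)}+4t^2\|f'\|\,\|\nabla f'\|\le Ct^2\|f'\|_{H^1}^2 .$$
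The integrand is understood as zero where $f'=0$. By density and Fatou's lemma the bound extends to $f\in H^2(\Omega)$. On $\{|f|\le t|f'|\}$ the integrand is at least $t|f'|^2/2$. □
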